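\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\gap}{\Delta\mu}
\newcommand{\Go}{G_{\mathrm{o}}}
\newcommand{\Lo}{L_{\mathrm{o}}}
\newcommand{\Gp}{G_{\mathrm{p}}}
\newcommand{\Lp}{L_{\mathrm{p}}}
\newcommand{\Tmax}{T_{\infty}}
\newcommand{\Tpsi}{T_{\psi_1}}

\title{On the Convergence of RLVR:\\ Short Proofs of the Gradient Gap Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement Learning with Verifiable Rewards (RLVR) trains a language model
on pass/fail feedback. Suk and Duan showed that whether such training converges
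or stagnates is decided by how well the updates align with a vector they call
the Gradient Gap. We give short, self-contained proofs of their main theorem
and of its token-level refinement. The Gradient Gap is the gradient of the
log-odds of success, and the quotient rule shows that it is Lipschitz, so the
main theorem follows by integration. At the token level, the inequality
$\log x\le x-1$ leaves a nonnegative remainder whose mean is a sum over tokens.
This replaces the original supermartingale and Orlicz-norm argument. The proofs
also give more: the constant $8$ becomes $1$, the auxiliary caps on the step
size disappear, and the mean response length replaces its sub-exponential norm.
\end{abstract}

\section{Introduction}

Language models are now routinely post-trained on tasks whose answers can be
checked by a program. In this setting, known as Reinforcement Learning with
Verifiable Rewards (RLVR), each response earns one bit of reward, and a policy
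gradient method such as REINFORCE~\cite{williams} or GRPO~\cite{shao} moves the
parameters. Suk and Duan~\cite{sd} gave a convergence theory that covers
arbitrary update directions. Their main theorem~\cite[Theorem~1]{sd} separates
convergence from stagnation. Its token-level refinement~\cite[Theorem~3]{sd}
permits steps inversely proportional to the response length, where the main
theorem alone would give the inverse square.

Both original proofs estimate moment generating functions. The first combines
a change of measure, Hoeffding's lemma, a Taylor expansion and a sup-norm
bound, and caps the step size to absorb a higher-order term. The second also
needs a weighted AM--GM inequality, the policy gradient identity, an exponential
supermartingale, optional stopping, a Cauchy--Schwarz decoupling of the random
length, and an Orlicz-norm estimate.

We prove both theorems by first-year calculus. Our contributions are:
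\begin{itemize}
\item \textbf{The main theorem from smoothness:} The derivative of a
conditional mean is a covariance. This one fact gives the two-sided estimate
behind both convergence and stagnation (Lemma~\ref{lem:traj}).
\item \textbf{The token-level theorem without martingales:} We keep the exact
log-likelihood ratio in the exponent instead of linearizing it. Its exponential
has mean one, so no moment generating function remains to be bounded
(Lemma~\ref{lem:token}).
\item \textbf{Weaker hypotheses:} Both lemmas hold for every step size, and the
resulting theorems contain the original ones, once a sign misprint is corrected
(Remark~\ref{rem:sign}).
\end{itemize}

\subsection{Related Works}

The closest work is~\cite{sd}, which contains the only earlier proofs of these
theorems that we know of. The setting, the Gradient Gap, and the plan of summing
one-step changes in log-odds are all due to its authors. Our token-level proof
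also shares with theirs the opening change of measure, the use of Jensen's
inequality on correct responses, the Taylor estimate, and the aim of removing
the conditioning at the price of a factor $1/(1-J)$, where $J$ is the success
rate. It differs in how the conditioning is removed and in everything after
that point.

The tools we use are standard. Davis and Recht~\cite{dr} interpret RLVR methods
as gradient ascent on monotone transforms of the success rate, the log-odds
among them, and they write $\nabla\log J$ as a conditional mean of the score.
Heckel et al.~\cite{heckel} also describe RLVR dynamics in log-odds. Our
covariance calculation is a form of Louis' identity for incomplete
data~\cite{louis}, and the integration that follows is the usual proof of the
descent lemma~\cite{nesterov}.

The remainder $e^x-1-x$, evaluated at a log-likelihood ratio, is Schulman's
nonnegative estimator of the Kullback--Leibler (KL) divergence~\cite{schulman}.
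Summing its mean over tokens is the KL chain rule~\cite{ct}. That a log-ratio
bounded by $\varepsilon$ costs only $O(\varepsilon^2)$ divergence per step is
the idea behind advanced composition in differential privacy~\cite{drv}. For
language models, token-level divergences control policy improvement
in~\cite{li,qi}, and KL divergence is split between correct and incorrect
responses in~\cite{wang}. None of these results is assumed below.

\section{Problem Set-Up}

\paragraph{Language Model.}
We fix a prompt and omit it from the notation; Appendix~\ref{app:multi} treats
a distribution of prompts. A parameter $\theta\in\mathbb{R}^d$ defines a
distribution on a countable set $\cO$ of complete responses
$o=(o_1,\dots,o_{|o|})$ by
\[
\pi_\theta(o)=\prod_{t=1}^{|o|}\pi_\theta(o_t\mid o_{<t}).
\]
As is implicit whenever scores $\nabla_\theta\log\pi_\theta(o)$ are used, every
$o\in\cO$ has positive probability for every $\theta$.

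\paragraph{Verifiable Rewards.}
A verifier splits $\cO$ into correct responses $\cO^+$ and incorrect responses
$\cO^-$. The success rate is $J(\pi_\theta)=\pi_\theta(\cO^+)$. If either set is
empty, then $J$ is constant and there is nothing to prove. We therefore assume
$0<J(\pi_\theta)<1$.

\paragraph{Policy Gradient.}
The parameters follow
\[
\theta_{k+1}=\theta_k+\eta_k w_k,\qquad \eta_k\ge0,\quad \|w_k\|_2\le1,
\]
where the directions $w_k$ are otherwise arbitrary. We write
$\pi_k=\pi_{\theta_k}$ and $J(k)=J(\pi_k)$.

\section{Trajectory-Level Analysis}

\subsection{Key Ingredients: Gradient Gap and Log-Odds}

Following~\cite{sd}, let
\[
g^\pm(k)=\E_{o\sim\pi_k}\big[\nabla_\theta\log\pi_k(o)\bigm| o\in\cO^\pm\big].
\]
The \emph{Gradient Gap} is $g^+(k)-g^-(k)$. With $[x]_+=\max(x,0)$, the
\emph{Gap Alignment} and its cumulative version are
\[
\gap(k)=w_k\cdot\{g^+(k)-g^-(k)\},\qquad
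M(K)=\sum_{k=0}^{K-1}[\gap(k)]_+\,\eta_k .
\]
We measure progress by the log-odds
\[
\Lambda(k)=\log\frac{J(k)}{1-J(k)}=\log\pi_k(\cO^+)-\log\pi_k(\cO^-).
\]

\subsection{Main Findings}

The regularity hypothesis is the same as in~\cite{sd}. Complete proofs appear in
Appendices~\ref{app:theorems} and~\ref{app:lemmas}.

\begin{assumption}[Trajectory Scores]\label{ass:traj}
For every $o\in\cO$, the map $\theta\mapsto\nabla_\theta\log\pi_\theta(o)$ is
bounded by $\Go$ and is $\Lo$-Lipschitz, in the Euclidean norm.
\end{assumption}

\begin{theorem}[Convergence and Stagnation]\label{thm:traj}
Let Assumption~\ref{ass:traj} hold, and let $K\ge0$ be any horizon.
\begin{enumerate}
\item[(a)] \textbf{(Stagnation)} If $M(K)\le C_0$ and
$(\Lo+\Go^2)\sum_{k<K}\eta_k^2\le C_0'$ for finite $C_0,C_0'$, then for all
$k\le K$,
\begin{equation}\label{eq:stag}
J(k)\le\frac{J(0)}{J(0)+\{1-J(0)\}\,e^{-(C_0+C_0')}}<1 .
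\end{equation}
\item[(b)] \textbf{(Convergence)} If
$\eta_k\le[\gap(k)]_+/\{2(\Lo+\Go^2)\}$ for all $k<K$, then
\begin{equation}\label{eq:conv}
J(K)\ge\frac{J(0)}{J(0)+\{1-J(0)\}\,e^{-M(K)/2}} .
\end{equation}
\end{enumerate}
\end{theorem}

Theorem~1 of~\cite{sd} has $8\Go^2$ in place of $\Go^2$ in both hypotheses, and
it also requires $\eta_k\le1/(2\sqrt{\Lo})$. It is therefore a special case of
Theorem~\ref{thm:traj}.

\begin{remark}[A sign misprint]\label{rem:sign}
In~\cite{sd}, the bound~\eqref{eq:stag} is printed with $e^{+(C_0+C_0')}$. For
$C_0+C_0'>0$ that bound is smaller than $J(0)$, so it fails when all step sizes
are zero. The derivation in~\cite{sd} carries the minus sign until its last
display, and~\eqref{eq:stag} is the bound that it yields.
\end{remark}

\paragraph{Sketch of Proof.}
The gradient of $\log\pi_\theta(\cO^\pm)$ is the conditional mean score $g^\pm$.
Along an update, this mean changes for two reasons. The scores move, which
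contributes a rate of at most $\Lo$. The weights move, which contributes a
covariance of size at most $\Go^2$. Integrating gives
\[
\big|\Lambda(k+1)-\Lambda(k)-\gap(k)\,\eta_k\big|\le(\Lo+\Go^2)\,\eta_k^2,
\]
and both parts follow by summing over $k$.

\section{Token-Level Analysis}

We now place the regularity hypothesis on single tokens, so that the dependence
on response length becomes visible.

\begin{assumption}[Token Scores and Length]\label{ass:token}
For every $o\in\cO$ we have $|o|\le\Tmax$, and each map
$\theta\mapsto\nabla_\theta\log\pi_\theta(o_t\mid o_{<t})$ is bounded by $\Gp$
and is $\Lp$-Lipschitz.
\end{assumption}

Summing over tokens shows that Assumption~\ref{ass:traj} then holds with
\begin{equation}\label{eq:constants}
\Go=\Gp\Tmax,\qquad \Lo=\Lp\Tmax .
\end{equation}
Let $T_k=\E_{o\sim\pi_k}|o|$ be the mean response length at iteration $k$.

\begin{theorem}[Token-Level Convergence]\label{thm:token}
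Let Assumption~\ref{ass:token} hold. If for all $k<K$,
\begin{equation}\label{eq:tokenstep}
\eta_k\le\frac{[\gap(k)]_+}{2B_k},\qquad\text{where}\quad
B_k=\Lp\Tmax+\Gp^2\min\Big\{\frac{T_k}{1-J(k)},\ \Tmax^2\Big\},
\end{equation}
then~\eqref{eq:conv} holds.
\end{theorem}

Theorem~3 of~\cite{sd} uses a constant $\Tpsi$ such that
$\E\exp(|o|/\Tpsi)\le2$ under every policy. Its step-size condition
is~\eqref{eq:tokenstep} with $\Tpsi$ in place of $T_k$ and $8\Tmax^2$ in place
of $\Tmax^2$, together with a further cap on $\eta_k$. Jensen's inequality gives
$T_k\le\Tpsi\log2\le\Tpsi$, so that theorem is a special case of
Theorem~\ref{thm:token}.

\paragraph{Sketch of Proof.}
Let $D=\log(\pi_{k+1}/\pi_k)$. The gain in log-odds is at least the difference
between the means of $D$ on $\cO^+$ and on $\cO^-$, minus the mean of
$e^D-1-D$ on $\cO^-$. This remainder is nonnegative, so removing the
conditioning costs at most a factor $1/(1-J(k))$. Its unconditional mean is
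$-\E D$, which is a sum over tokens, and each token contributes at most
$\Gp^2\eta_k^2$.

\section{Discussion and Future Directions}

The proofs give each term of the step-size rules a plain meaning. The
denominator $2(\Lo+\Go^2)$ is a smoothness constant for the log-odds. The
quantity $\Gp^2T_k\eta_k^2$ bounds the KL divergence between consecutive
policies, which explains why it is linear in the length. The factor $1/(1-J)$
allows for all of that divergence to fall on incorrect responses, and it would
be useful to know how far this factor can be reduced. The examples of collapse
under large steps~\cite[Theorems~2 and~4]{sd} are separate results, which we
neither use nor reprove.

\begin{thebibliography}{99}\small

\bibitem{ct} T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{dr} D.~Davis and B.~Recht.
What is the objective of reasoning with reinforcement learning?
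arXiv:2510.13651, 2025.

\bibitem{drv} C.~Dwork, G.~N. Rothblum, and S.~Vadhan.
Boosting and differential privacy. In \emph{Proceedings of FOCS}, 2010.

\bibitem{heckel} R.~Heckel, M.~Soltanolkotabi, and C.~Thrampoulidis.
Asymmetric prompt weighting for reinforcement learning with verifiable rewards.
arXiv:2602.11128, 2026.

\bibitem{li} Y.~Li, J.~Liu, J.~Xu, Y.~Tong, Z.~Li, Q.~Liu, and B.~Wang.
Trust region masking for long-horizon LLM reinforcement learning.
arXiv:2512.23075, 2025.

\bibitem{louis} T.~A. Louis.
Finding the observed information matrix when using the EM algorithm.
\emph{Journal of the Royal Statistical Society, Series B}, 44(2):226--233, 1982.

\bibitem{nesterov} Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{qi} P.~Qi, X.~Zhou, Z.~Liu, T.~Pang, C.~Du, M.~Lin, and W.~S. Lee.
Rethinking the trust region in LLM reinforcement learning.
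arXiv:2602.04879, 2026.

\bibitem{schulman} J.~Schulman.
Approximating KL divergence. Blog post, 2020.

\bibitem{shao} Z.~Shao et al.
DeepSeekMath: Pushing the limits of mathematical reasoning in open language
models. arXiv:2402.03300, 2024.

\bibitem{sd} J.~Suk and Y.~Duan.
On the optimization dynamics of RLVR: Gradient gap and step size thresholds.
arXiv:2510.08539, 2025.

\bibitem{wang} L.~Wang, X.~Lu, X.~Wang, J.~Chai, W.~Lin, T.~Peng, and G.~Yin.
Toward plasticity-preserving KL regularization for capability retention in LLM
reinforcement learning. arXiv:2608.01743, 2026.

\bibitem{williams} R.~J. Williams.
Simple statistical gradient-following algorithms for connectionist
reinforcement learning. \emph{Machine Learning}, 8:229--256, 1992.

\end{thebibliography}

\appendix

\section{Proofs of Convergence Guarantees}\label{app:theorems}

The theorems rest on two one-step estimates, proved in
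Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:traj}
Under Assumption~\ref{ass:traj}, for every $\eta_k\ge0$,
\[
\big|\Lambda(k+1)-\Lambda(k)-\gap(k)\,\eta_k\big|\le(\Lo+\Go^2)\,\eta_k^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:token}
Under Assumption~\ref{ass:token}, for every $\eta_k\ge0$,
\[
\Lambda(k+1)-\Lambda(k)\ge\gap(k)\,\eta_k
-\Big(\Lp\Tmax+\frac{\Gp^2\,T_k}{1-J(k)}\Big)\eta_k^2 .
\]
\end{lemma}

\subsection{Trajectory-Level Analysis (Proof of Theorem~\ref{thm:traj})}

By the definition of $\Lambda$,
\[
J(k)=\frac{J(0)}{J(0)+\{1-J(0)\}\,e^{-\{\Lambda(k)-\Lambda(0)\}}},
\]
which is increasing in $\Lambda(k)-\Lambda(0)$. In part~(a), summing
Lemma~\ref{lem:traj} gives $\Lambda(k)-\Lambda(0)\le C_0+C_0'$, and
hence~\eqref{eq:stag}. In part~(b), either $\eta_k=0$, or $\gap(k)>0$ and the
error in Lemma~\ref{lem:traj} is at most $\gap(k)\eta_k/2$. In both cases
$\Lambda(k+1)-\Lambda(k)\ge[\gap(k)]_+\eta_k/2$. Summing gives
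$\Lambda(K)-\Lambda(0)\ge M(K)/2$, and hence~\eqref{eq:conv}. \qed

\subsection{Token-Level Analysis (Proof of Theorem~\ref{thm:token})}

Apply Lemma~\ref{lem:traj} with the constants~\eqref{eq:constants}, or
Lemma~\ref{lem:token}, whichever is better. This gives
$\Lambda(k+1)-\Lambda(k)\ge\gap(k)\eta_k-B_k\eta_k^2$. The argument for part~(b)
now applies with $B_k$ in place of $\Lo+\Go^2$. \qed

\section{One-Step Analysis of the Log-Odds}\label{app:lemmas}

Fix $k$ and write $\eta=\eta_k$. For $0\le s\le\eta$, put
\[
p_s=\pi_{\theta_k+sw_k},\qquad X_s(o)=\partial_s\log p_s(o).
\]
Since $\|w_k\|_2\le1$, Assumption~\ref{ass:traj} gives
\begin{equation}\label{eq:score}
|X_s|\le\Go,\qquad |X_s-X_0|\le\Lo s .
\end{equation}
Let $\E_s^\pm$ denote expectation under $p_s$ conditioned on $\cO^\pm$, so that
$\gap(k)=\E_0^+X_0-\E_0^-X_0$.

\subsection{Proof of Lemma~\ref{lem:traj}}

Because $\partial_sp_s=p_sX_s$, the chain and quotient rules give
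\[
\frac{d}{ds}\log p_s(\cO^\pm)=\E_s^\pm X_s,
\qquad
\frac{d}{ds}\E_s^\pm X_0=\E_s^\pm[X_0X_s]-\E_s^\pm X_0\;\E_s^\pm X_s .
\]
(Sums may be differentiated termwise, as
$|\partial_sp_s|\le\Go e^{\Go\eta}p_0$.) The last expression is the covariance
of two variables bounded by $\Go$, so its absolute value is at most $\Go^2$.
Together with~\eqref{eq:score}, this yields
\[
\Big|\frac{d}{ds}\log p_s(\cO^\pm)-\E_0^\pm X_0\Big|
\le\big|\E_s^\pm[X_s-X_0]\big|+\big|\E_s^\pm X_0-\E_0^\pm X_0\big|
\le(\Lo+\Go^2)\,s .
\]
Thus the derivative of $\log p_s(\cO^+)-\log p_s(\cO^-)$ is within
$2(\Lo+\Go^2)s$ of $\gap(k)$. Integrate over $[0,\eta]$. \qed

\subsection{Proof of Lemma~\ref{lem:token}}

Let $D=\log(p_\eta/p_0)$ and $\varphi(x)=e^x-1-x\ge0$. All expectations in this
proof are under $p_0$, so we drop the subscript. We have
$p_\eta(\cO^\pm)/p_0(\cO^\pm)=\E^\pm e^D$. Hence Jensen's inequality and
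$\log x\le x-1$ give
\begin{equation}\label{eq:split}
\Lambda(k+1)-\Lambda(k)=\log\E^+e^D-\log\E^-e^D
\ge\big(\E^+D-\E^-D\big)-\E^-\varphi(D).
\end{equation}

\paragraph{The linear term.}
Since $D=\int_0^\eta X_s\,ds$, equations~\eqref{eq:constants}
and~\eqref{eq:score} give $|D-\eta X_0|\le\Lp\Tmax\eta^2/2$. Therefore
\begin{equation}\label{eq:linear}
\E^+D-\E^-D\ge\gap(k)\,\eta-\Lp\Tmax\,\eta^2 .
\end{equation}

\paragraph{The remainder.}
Let $h$ range over the proper prefixes of responses, including the empty one,
and let $p_0(h)$ be the probability of reaching $h$. A response $o$ has $|o|$
such prefixes, so $\sum_hp_0(h)=T_k$. For the tokens $a$ that can follow $h$, put
\[
\delta_h(a)=\log\frac{p_\eta(a\mid h)}{p_0(a\mid h)},\qquad
\kappa_h=-\sum_ap_0(a\mid h)\,\delta_h(a)
=\sum_ap_0(a\mid h)\,\varphi(\delta_h(a)).
\]
The two sums agree because $\sum_ap_0(a\mid h)e^{\delta_h(a)}=1$. By
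Assumption~\ref{ass:token}, $|\delta_h(a)|\le\Gp\eta$, and so
$\kappa_h\le\Gp^2\eta^2$. Indeed, if $\Gp\eta\ge1$ this follows from the first
sum. Otherwise it follows from the second, as $\varphi(x)\le x^2$ on $[-1,1]$.

Using in turn $\varphi\ge0$, $\E e^D=1$ and
$D(o)=\sum_t\delta_{o_{<t}}(o_t)$, we obtain
\begin{equation}\label{eq:remainder}
\{1-J(k)\}\,\E^-\varphi(D)\le\E\varphi(D)=-\E D
=\sum_hp_0(h)\,\kappa_h\le\Gp^2\,T_k\,\eta^2 .
\end{equation}
Substitute~\eqref{eq:linear} and~\eqref{eq:remainder} into~\eqref{eq:split}. \qed

\section{Multi-Prompt Analysis}\label{app:multi}

Suppose that the prompt $q$ is drawn from a distribution that does not depend on
$\theta$, and that the assumptions hold uniformly in $q$. As observed
in~\cite{sd}, one may treat the pair $(q,o)$ as the outcome, since its score is
$\nabla_\theta\log\pi_\theta(o\mid q)$. Define $\cO^\pm$, $J$, $g^\pm$ and $T_k$
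using the joint law. Appendix~\ref{app:lemmas} then applies with every sum over
responses or prefixes also averaged over $q$; the same dominating function
justifies differentiation. Hence Theorems~\ref{thm:traj} and~\ref{thm:token}
hold for the population success rate. In particular, we recover the
multi-prompt guarantee~\cite[Theorem~5]{sd}.

\end{document}
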